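\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Wass}{\mathbf{Wass}_1}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\ord}{\operatorname{ord}}

\title{Sharp Error Exponents for Wasserstein Generative Adversarial Networks at Every Discriminator Depth}
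\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the depth of a norm-constrained GroupSort discriminator controls the accuracy of a Wasserstein generative adversarial network (WGAN). For distributions on $[0,1]^d$ with $d\ge3$, a loss of $\tau$ against discriminators of depth $D$ forces a Wasserstein distance of at most $\tau^{1/s_D}$, up to logarithmic factors, where
\[
s_2=\frac{d+3}{2},\qquad s_{D+1}=\frac d2+2-\frac{d}{s_D}.
\]
This exponent is optimal for every $D$, even when the width is unlimited. It is attained with polynomial width, does not depend on the grouping size, and improves strictly with each added layer. We deduce a generalization bound for approximately trained WGANs that tends to zero at fixed discriminator depth and is sharp in the training tolerance. We also show that norm-constrained GroupSort and ReLU networks of depth $D$ and unlimited width have metric entropy $\epsilon^{-d/s_D}$, up to logarithmic factors. This gives their optimal approximation rates for H\"older functions and separates every two consecutive depths. To our knowledge, these exponents were known only for one hidden layer.
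\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{goodfellow} learns a distribution by training a generator until a discriminator can hardly tell generated samples from data. In a Wasserstein GAN \cite{arjovsky}, the discriminator is a $1$-Lipschitz neural network (NN), and the training loss stands in for the Wasserstein distance. The basic theoretical question is how much a small loss says about that distance. Arora et al.\ \cite{arora} showed that a distribution with few atoms can fool a small discriminator. Bai et al.\ \cite{bai} obtained Wasserstein guarantees from discriminators tailored to special generators. For general targets, the usual approach is to let the discriminator grow until it approximates a whole smoothness class; see \cite{biau,huang,stephanovitch}.

GroupSort NNs suit this approach, because they are $1$-Lipschitz by construction and dense among $1$-Lipschitz functions \cite{anil}. Their approximation rates are studied in \cite{tanielian,gonzalez}. Gao, Ng and Zhou \cite{gao} used the rates of \cite{tanielian} to bound the error of a GroupSort WGAN in terms of the widths and depths of both networks. A discriminator of width $W$ and depth $D$ contributes $2^{-D/(2d^2)}\vee W^{-1/(2d^2)}$ to their bound. They observed experimentally that deeper discriminators give better generators, and they proposed finding a tight bound. Their term does not tend to zero at any fixed depth, so it leaves open what a discriminator with three or four layers guarantees, and what one more layer adds.

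For one hidden layer ($D=2$), the answer is known. A loss $\tau$ implies a Wasserstein distance of order at most $\tau^{2/(d+3)}$, up to logarithms \cite{bach,zhang,yangzhou,park}. Results on approximating zonoids \cite{matousek,siegel} show that this is optimal, and the metric entropy of the class is of order $\epsilon^{-2d/(d+3)}$ \cite{siegelxu}. For deeper norm-constrained NNs of unlimited width, the available complexity bounds have the Monte Carlo order at every depth \cite{bartlett98,ew,jiao}. If the best exponent of $\tau$ is written as $1/s$, these results give $d/2\le s\le(d+3)/2$. Separations in norm are known between one and two hidden layers \cite{ongie,parkinson}. Table~\ref{tab:compare} compares the results.

\begin{table}[ht]
\centering\small
\caption{What a loss $\tau$ implies on $[0,1]^d$, with logarithms omitted. Here $s$ is the best exponent in $\Wass\lesssim\tau^{1/s}$ at unlimited width.}
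\label{tab:compare}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Reference & Depth & Conclusion\\ \hline
Gao et al.\ \cite{gao} & any $D$ & $\Wass\lesssim\tau+\bigl(2^{-D/(2d^2)}\vee W^{-1/(2d^2)}\bigr)$\\ \hline
\cite{bach,zhang,yangzhou,park} with \cite{matousek,siegel} & $D=2$ & $s=(d+3)/2$\\ \hline
Lower bound of Jiao et al.\ \cite{jiao} & any fixed $D$ & $s\ge d/2$\\ \hline
This paper ($d\ge3$) & every fixed $D$ & $s=s_D$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}

We study the discriminator class of the theorems in \cite{gao}, in every dimension $d\ge3$ and at every fixed depth.

(i) We prove the sharp comparison between the loss and the Wasserstein distance (Theorem~\ref{thm:main}). The exponent is $1/s_D$, and it cannot be improved for any target with a bounded density. The width needed at accuracy $\epsilon$ is a power of $1/\epsilon$ whose exponent is bounded independently of $d$.

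(ii) We find the metric entropy of norm-constrained GroupSort and ReLU NNs at each depth, and their optimal approximation rates under a norm budget, both up to logarithms (Theorem~\ref{thm:entropy}). The resulting function spaces, which for ReLU are multilayer Barron-type spaces as in \cite{ew}, form a strictly increasing sequence.

(iii) We give a generalization bound for WGANs trained to tolerance $\tau$ (Theorem~\ref{thm:gan}). The depth enters through $\tau^{1/s_D}$, and there is no error floor at fixed depth. A matching lower bound holds for every width (Theorem~\ref{thm:ganlower}).

The main difficulty is that each layer takes a convex hull. The convex hull of a class with entropy $\epsilon^{-p}$, $0<p<2$, can have entropy $\epsilon^{-2}$ up to logarithms \cite{ckp}. General bounds therefore lose the exponent at the second hidden layer. We keep it by also using that the networks are differences of convex functions. Our proof builds on the support-reduction method of Matou\v{s}ek \cite{matousek} and Siegel \cite{siegel} for one hidden layer, and on the reweighting method of Chazelle and Welzl \cite{cw}. In place of partitions with few hyperplane crossings, we use the parametrization of monotone maps due to Minty \cite{minty}. A similar device appears in the entropy bounds for convex sets and functions of Dudley \cite{dudley} and Bronshtein \cite{bronshtein}. The matching networks come from a random factorization of trigonometric polynomials, together with Maurey's sampling argument.

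Section~\ref{sec:prelim} fixes the notation and the network classes. Section~\ref{sec:compare} proves (i) and (ii), and Section~\ref{sec:gan} proves (iii). Section~\ref{sec:conclusion} concludes.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $d\ge3$ and $\Omega=[0,1]^d$. The target distribution $\nu$ and all generated distributions live on $\Omega$. We write $|x|$ for the Euclidean norm, $\|f\|_\infty$ for the supremum norm on $\Omega$, $t_+=\max\{t,0\}$, and $\vee,\wedge$ for maximum and minimum.

The positive constants $c,C$ may change from line to line. They depend only on $d$, the discriminator depth, the grouping size, and, where these occur, the latent dimension $r$ and the smoothness $\alpha$. The symbol $\pl(t)$ stands for a factor $C\log^C(e+t)$, and $\widetilde\Theta$ denotes matching upper and lower bounds up to such factors. We will use the implication
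\begin{equation}\label{eq:invert}
\epsilon^s\le\pl(1/\epsilon)\,t\quad\Longrightarrow\quad\epsilon\le\pl(1/t)\,t^{1/s}\qquad(s>0\text{ fixed}),
\end{equation}
which follows by considering the cases $\epsilon\le t^{1/s}$ and $\epsilon>t^{1/s}$.

For a class $\cH$ of functions on $\Omega$, put $\cH^0=\{f-f(0):f\in\cH\}$. The \emph{metric entropy} $H(a,\cH)$ is the logarithm of the least size of an $a$-net of $\cH^0$ in $\|\cdot\|_\infty$, with the net taken inside $\cH^0$. We write $\mathcal B^\alpha$ for the unit ball of the H\"older space $C^\alpha(\Omega)$. For integer $\alpha$, the derivatives of order $\alpha-1$ are required to be Lipschitz. For small $a$, the entropy $H(a,\mathcal B^\alpha)$ is of order $a^{-d/\alpha}$ \cite{kt}.

\subsection{Wasserstein distance and Wasserstein GANs}

A class $\cH$ defines the loss
\[
\dd_{\cH}(\mu,\nu)=\sup_{f\in\cH}\Bigl|\int f\,d\mu-\int f\,d\nu\Bigr|.
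\]
By Kantorovich--Rubinstein duality, this equals $\Wass(\mu,\nu)$ when $\cH$ consists of all $1$-Lipschitz functions. If $\nu$ has a density bounded by $\rho$ and $\mu$ gives mass at least $3/4$ to a set of at most $N$ points, then
\begin{equation}\label{eq:atoms}
\Wass(\mu,\nu)\ge c(\rho N)^{-1/d}.
\end{equation}
Indeed, for $t=c(\rho N)^{-1/d}$ the $t$-neighborhood of these points has $\nu$-mass at most $1/2$. Every coupling must therefore move mass $1/4$ by at least $t$.

Let $\pi$ be an absolutely continuous source distribution on $\R^r$. The generator class $\cG$ consists of the ReLU NNs $g_\theta:\R^r\to\Omega$ of width at most $W_g$ and depth at most $D_g$. Depth always counts affine layers. Let $\mu_\theta$ be the law of $g_\theta(Z)$ for $Z\sim\pi$. Given independent samples $Z_1,\dots,Z_m\sim\pi$ and $X_1,\dots,X_n\sim\nu$, let $\hat\mu^m_\theta$ and $\hat\nu^n$ be the empirical distributions of the $g_\theta(Z_i)$ and the $X_i$. For a discriminator class $\cF$, we call $\hat\theta$ a \emph{$\tau$-minimizer} if
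\begin{equation}\label{eq:minimizer}
\dd_\cF(\hat\mu^m_{\hat\theta},\hat\nu^n)\le\inf_{g_\theta\in\cG}\dd_\cF(\hat\mu^m_\theta,\hat\nu^n)+\tau .
\end{equation}

\subsection{GroupSort neural networks}

Fix a grouping size $k\ge2$. The activation $\sigma_k$ sorts each consecutive block of $k$ coordinates. The class $\cF(W,D)$ consists of the scalar functions
\[
x\mapsto V_D\,\sigma_k\bigl(\cdots\sigma_k(V_1x+c_1)\cdots\bigr)+c_D
\]
with at most $W$ neurons in each hidden layer and with
\[
\|V_1\|_{2,\infty}\le1,\qquad\|V_j\|_\infty\le1\quad(2\le j\le D).
\]
That is, the rows of $V_1$ have Euclidean norm at most one, and all other rows have $\ell_1$ norm at most one. The biases are free. Let $\cR(W,D)$ be the same class with ReLU in place of $\sigma_k$, and put
\[
\cF_D=\bigcup_W\cF(W,D),\qquad\cR_D=\bigcup_W\cR(W,D).
\]
We regard all of these as classes of functions on $\Omega$. Their members are $1$-Lipschitz, and each class is symmetric and invariant under adding constants. Since $f_+=\max\{f,0,\dots,0\}$, and $f=(f+c)_+-c$ on $\Omega$ for large $c$, we have
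\begin{equation}\label{eq:inclusion}
\cR(W,D)\subset\cF(kW,D),\qquad\cR(W,D)\subset\cR(W,D+1).
\end{equation}
Placing networks side by side shows that $\sum_{i\le t}a_if_i\in\cR(tW,D)$ when $f_i\in\cR(W,D)$ and $\sum|a_i|\le1$. The same holds for GroupSort NNs. In particular, $\cR_D$ and $\cF_D$ are convex.

Let $\ord_j$ denote the $j$th largest of $k$ numbers, and put
\[
\cA_D=\{\ord_j(f_1,\dots,f_k):\ 1\le j\le k,\ f_1,\dots,f_k\in\cF_D\}.
\]
Then $\cF_1=\{x\mapsto v\cdot x+c:|v|\le1\}$ and
\begin{equation}\label{eq:recursion}
\cF_{D+1}=\Bigl\{c+\sum_{i\le t}a_i\phi_i:\ t\ge1,\ c\in\R,\ \phi_i\in\cA_D,\ \sum_i|a_i|\le1\Bigr\}.
\end{equation}

\begin{lemma}[Two properties of GroupSort neural networks]\label{lem:basic}
Let $D\ge1$.
\begin{enumerate}
\item[(a)] Every $f\in\cF_D$ is a difference of two convex $k^{D-1}$-Lipschitz functions on $\R^d$.
\item[(b)] For $0<a\le1$, we have $H(4a,\cA_D)\le kH(a,\cF_D)+C\log(e/a)$.
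\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $D=1$ is clear. Given such decompositions $f_i=u_i-v_i$ at depth $D$, put
\[
U_j=\max_{|I|=j}\Bigl(\sum_{i\in I}u_i+\sum_{i\notin I}v_i\Bigr),\qquad0\le j\le k .
\]
These functions are convex and $k^D$-Lipschitz, and $\ord_j(f_1,\dots,f_k)=U_j-U_{j-1}$. The combinations in \eqref{eq:recursion} preserve this property.

(b) Let $\phi=\ord_j(f_1,\dots,f_k)$. After subtracting a common constant, $\phi(0)=0$, so $|\phi|\le\sqrt d$ on $\Omega$. Shift each $f_i$ with $|f_i(0)|>2\sqrt d$ so that its value at $0$ becomes $\pm2\sqrt d$, with the same sign. This does not change the truncation of $f_i$ to $[-\sqrt d,\sqrt d]$ on $\Omega$. Truncation commutes with $\ord_j$, so the new order statistic has the same truncation as $\phi$. It thus vanishes at $0$, is bounded by $\sqrt d$, and equals $\phi$. Now approximate each $f_i-f_i(0)$ and each $f_i(0)\in[-2\sqrt d,2\sqrt d]$ to within $a$. This changes $\phi$ by at most $2a$. Moving the centers into $\cA_D^0$ doubles the radius.
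\end{proof}

\section{Comparison analysis for GroupSort discriminators}\label{sec:compare}

Define the \emph{depth exponents} $s_D$ and the \emph{width exponents} $w_D$ by
\begin{equation}\label{eq:exponents}
s_2=\frac{d+3}2,\quad s_{D+1}=\frac d2+2-\frac d{s_D},\qquad w_2=0,\quad w_{D+1}=4+\frac{2w_D}{s_D}.
\end{equation}
The identities
\[
s_{D+1}-2=\frac{d(s_D-2)}{2s_D},\quad s_{D+1}-\frac d2=\frac{2s_D-d}{s_D},\quad s_D-s_{D+1}=\frac{(s_D-2)(s_D-d/2)}{s_D}
\]
show that
\begin{equation}\label{eq:range}
d\ge s_2>s_3>\cdots>2\vee\frac d2,\qquad\lim_{D\to\infty}s_D=2\vee\frac d2 .
\end{equation}
For example, $s_3=d/2+6/(d+3)$. For $d=10$, the sequence begins $6.5,\ 5.46,\ 5.17,\ 5.07$. By \eqref{eq:range}, we have $w_D\le4(D-2)$ for all $d\ge3$, and $w_D\le4d/(d-4)$ for $d\ge5$.

\begin{theorem}[Sharp comparison at every depth]\label{thm:main}
Let $d\ge3$, $D\ge2$ and $k\ge2$, and let $\nu$ be a distribution on $\Omega$.
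\begin{enumerate}
\item[(a)] If $\mu$ is a distribution on $\Omega$ with $\Wass(\mu,\nu)\ge\epsilon>0$, and $W\ge\pl(1/\epsilon)\,\epsilon^{-w_D}$, then
\[
\dd_{\cF(W,D)}(\mu,\nu)\ge\epsilon^{s_D}/\pl(1/\epsilon).
\]
For $D=2$, any $W\ge k$ suffices.
\item[(b)] For all integers $1\le N\le m$, there is a distribution $\mu$ on $\Omega$ with at most $N$ atoms, whose masses are multiples of $1/m$, such that
\[
\dd_{\cF_D}(\mu,\nu)\le\pl(N)\,N^{-s_D/d}.
\]
\item[(c)] If $\nu$ has a density bounded by $\rho$, then for $0<\tau\le1$,
\[
\frac{\rho^{-1/d}\,\tau^{1/s_D}}{\pl(1/\tau)}\le\sup\bigl\{\Wass(\mu,\nu):\dd_{\cF_D}(\mu,\nu)\le\tau\bigr\}\le\pl(1/\tau)\,\tau^{1/s_D}.
\]
\end{enumerate}
The same statements hold for the ReLU classes $\cR(W,D)$ and $\cR_D$.
\end{theorem}

Sketch of proof: Both (a) and (b) are proved by induction on the depth.
\begin{itemize}
\item For (a), we write a bounded function of frequency $Q$ as an average of products, with total coefficient about $(Q/q)^{d/2}$. Each product has $d$ univariate factors, of norm $Q^2$, and one multivariate factor of lower frequency $q$, of norm $q^{s_D}$ at depth $D$. One more layer forms the product. Choosing $q^{s_D}=Q^2$ gives norm $Q^{s_{D+1}}$.
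\item For (b), we remove atoms by small random moves that preserve the integrals of affine functions. Among $h^{-d}$ atoms, the moves can be chosen so that each network responds to a typical move by only about $h^2$. At that accuracy, the networks of depth $D$ have entropy $h^{-2d/s_D}$. The resulting error is $h^{d/2}\cdot h^2\cdot h^{-d/s_D}=h^{s_{D+1}}$.
\end{itemize}
By \eqref{eq:inclusion}, it suffices to prove (a) for ReLU NNs and (b) for GroupSort NNs. The details occupy the next two subsections.

\subsection{Constructing discriminators}

Let $\mathcal C(W,D)$ be the closed convex hull of $\cR(W,D)$ in $C(\Omega)$, and define
\[
\|f\|_{W,D}=\inf\{t>0:f\in t\,\mathcal C(W,D)\}\in[0,\infty].
\]
This seminorm is lower semicontinuous, vanishes on constants, and is nonincreasing in $W$ and $D$. By Jensen's inequality, $\|\E Y\|_{W,D}\le\E\|Y\|_{W,D}$ for every integrable random element $Y$ of $C(\Omega)$. Taking a closed convex hull does not change the loss, so
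\begin{equation}\label{eq:dual}
\Bigl|\int f\,d(\mu-\nu)\Bigr|\le\|f\|_{W,D}\ \dd_{\cR(W,D)}(\mu,\nu)
\end{equation}
whenever $\|f\|_{W,D}<\infty$.

Suppose that $z\in A\,\cR(W,D)$, $\|z\|_\infty\le M$ and $\varphi\in C^2[-M,M]$. Taylor's formula reads
\[
\varphi(z)=\varphi(-M)+\varphi'(-M)(z+M)_++\int_{-M}^M\varphi''(b)(z-b)_+\,db .
\]
Each $(z-b)_+$ lies in $A\,\cR(W,D+1)$. Hence
\begin{equation}\label{eq:compose}
\|\varphi\circ z\|_{W,D+1}\le A\Bigl(|\varphi'(-M)|+\int_{-M}^M|\varphi''|\Bigr).
\end{equation}

\begin{lemma}[Multiplication with one additional layer]\label{lem:product}
Let $A\ge1$, and let $f_0,\dots,f_d\in C(\Omega)$ satisfy $\|f_i\|_\infty\le1$ and $\|f_i\|_{W,D}\le A$. Put $W'=(d+1)\lceil A^2\log(2A)\rceil W$. Then $\|f_0f_1\cdots f_d\|_{W',D+1}\le CA$.
\end{lemma}

\begin{proof}
By approximation and lower semicontinuity, it suffices to treat the case where each $f_i$ is a finite convex combination of members of $A\,\cR(W,D)$ and $\|f_i\|_\infty\le2$. Thus $f_i=\E Y_i$ for a random $Y_i\in A\,\cR(W,D)$. After adding constants, $Y_i(0)=f_i(0)$. Then $Y_i-f_i$ is $2A$-Lipschitz and bounded by $2\sqrt dA$.

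Let $\hat f_i$ be the average of $t=\lceil A^2\log(2A)\rceil$ independent copies of $Y_i$, sampled independently for different $i$. Hoeffding's inequality on a $(1/A)$-net of $\Omega$ gives
\[
\E\|\hat f_i-f_i\|_\infty\le2+CA\sqrt{\log(2A)/t}\le C .
\]
Therefore $M_i=1\vee\|\hat f_i\|_\infty$ satisfies $\E M_i\le C$.

For $e\in\{\pm1\}^{d+1}$, put $z_e=\sum_ie_i\hat f_i/M_i$. This function belongs to $(d+1)A\,\cR(W',D)$ and is bounded by $d+1$. The polarization identity gives
\[
\prod_{i=0}^d\frac{\hat f_i}{M_i}=\frac1{2^{d+1}(d+1)!}\sum_ee_0e_1\cdots e_d\,z_e^{\,d+1}.
\]
By \eqref{eq:compose}, $\|\prod_i\hat f_i\|_{W',D+1}\le CA\prod_iM_i$. Independence gives $\E\prod_i\hat f_i=\prod_if_i$ and $\E\prod_iM_i\le C$, which proves the lemma.
\end{proof}

Let $\T=\R/2\pi\mathbb Z$. Write $\cT_Q$ for the real trigonometric polynomials on $\T^d$ of degree at most $Q$ in each variable, and $\|\cdot\|_\T$ for the supremum norm over a full period.

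\begin{lemma}[Random factorization]\label{lem:factor}
Let $1\le q\le Q$ be integers, and let $u\in\cT_Q$ with $\|u\|_\T\le1$. There are a random $v\in\cT_q$ and random univariate trigonometric polynomials $\psi_1,\dots,\psi_d$ of degree at most $2Q$ such that
\[
u(x)=\E\Bigl[v(x)\prod_{i=1}^d\psi_i(x_i)\Bigr],\qquad\E\Bigl[\|v\|_\T\prod_{i=1}^d\|\psi_i\|_\T\Bigr]\le\pl(Q)\,(Q/q)^{d/2}.
\]
\end{lemma}

\begin{proof}
With independent standard Gaussian coefficients, put
\[
\psi_i(t)=\frac1{\sqrt{4Q+1}}\Bigl(\gamma_{i0}+\sqrt2\sum_{j=1}^{2Q}(\gamma_{ij}\cos jt+\gamma_{ij}'\sin jt)\Bigr),\qquad\Psi(x)=\prod_i\psi_i(x_i).
\]
Let $K_q(x)=\sum_{\omega\in\mathbb Z^d\cap[-q,q]^d}e^{\mathrm i\omega\cdot x}$ be the Dirichlet kernel, and integrate over $\T^d$ with total mass one. Then
\[
\E[\Psi(x)\Psi(y)]=(4Q+1)^{-d}K_{2Q}(x-y),\qquad K_q(0)=\int K_q^2=(2q+1)^d .
\]
Define
\[
\kappa=\Bigl(\frac{4Q+1}{2q+1}\Bigr)^d,\qquad\phi_x(y)=K_q(x-y)u(y),\qquad v(x)=\kappa\int\phi_x(y)\Psi(y)\,dy .
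\]
Then $v\in\cT_q$. Since $\phi_x\in\cT_{2Q}$, convolution with $K_{2Q}$ reproduces $\phi_x$. It follows that
\[
\E[v(x)\Psi(x)]=\frac{\kappa\,\phi_x(x)}{(4Q+1)^d}=u(x),\qquad\E v(x)^2=\frac{\kappa^2}{(4Q+1)^d}\int\phi_x^2\le\kappa .
\]

For each $x$, the variable $v(x)$ is a polynomial of degree at most $d$ in the Gaussian coefficients. Hypercontractivity \cite[Chapter 5]{janson} gives $(\E|v(x)|^p)^{1/p}\le p^{d/2}\sqrt\kappa$ for $p\ge2$. Likewise, $(\E|\psi_i(t)|^p)^{1/p}\le\sqrt p$. By Bernstein's inequality, the supremum of a polynomial in $\cT_{2Q}$ is at most twice its maximum on a fixed grid of at most $CQ^d$ points. Taking $p=d+1+\log Q$, we obtain
\[
(\E\|v\|_\T^p)^{1/p}\le Cp^{d/2}\sqrt\kappa,\qquad(\E\|\psi_i\|_\T^p)^{1/p}\le C\sqrt p .
\]
H\"older's inequality for the $d+1$ factors finishes the proof.
\end{proof}

\begin{proposition}[Network norm of trigonometric polynomials]\label{prop:trig}
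Let $D\ge2$, $Q\ge1$ and $u\in\cT_Q$. If $W\ge\pl(Q)Q^{w_D}$, then
\[
\|u\|_{W,D}\le\pl(Q)\,Q^{s_D}\|u\|_\T .
\]
For $D=2$, one can take $W=1$.
\end{proposition}

\begin{proof}
Assume $\|u\|_\T\le1$. For $D=2$ we recall the known ridge decomposition; see \cite{bach,ongie,msx}. Let $g=\zeta u$, where $\zeta$ is a fixed smooth, compactly supported function equal to one on $\Omega$. Bernstein's inequality gives $\|g\|_{H^{d+3}}\le CQ^{d+3}$, and $\|g\|_{L^2}\le C$. Hence $\|g\|_{H^{(d+3)/2}}\le CQ^{s_2}$. Fourier inversion in polar coordinates gives
\[
g(x)=\int_{S^{d-1}}g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(t)=c\int_\R\hat g(b\omega)\,|b|^{d-1}e^{\mathrm ibt}\,db .
\]
Each $g_\omega$ is real and smooth. By \eqref{eq:compose} with $z(x)=\omega\cdot x$, we have $\|g_\omega\circ z\|_{1,2}\le C\|g_\omega\|_{H^2(\R)}$. The Cauchy--Schwarz inequality and Plancherel's theorem now give
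\[
\|u\|_{1,2}^2\le C\int_{S^{d-1}}\|g_\omega\|^2_{H^2(\R)}\,d\omega\le C\int_{\R^d}(1+|\xi|^2)^2|\xi|^{d-1}|\hat g(\xi)|^2\,d\xi\le CQ^{2s_2}.
\]

Suppose that the result holds at depth $D$. Apply Lemma~\ref{lem:factor} with $q=\lceil Q^{2/s_D}\rceil$, which is at most $Q$ because $s_D>2$. For some width $W_0\le\pl(Q)Q^{2w_D/s_D}$, the induction hypothesis gives
\[
\|v\|_{W_0,D}\le\pl(Q)\,Q^2\|v\|_\T .
\]
Bernstein's inequality and \eqref{eq:compose} give $\|x\mapsto\psi_i(x_i)\|_{1,2}\le CQ^2\|\psi_i\|_\T$. Apply Lemma~\ref{lem:product}, with $A=\pl(Q)Q^2$, to the factors divided by their supremum norms, and take expectations. We find
\[
\|u\|_{W',D+1}\le\pl(Q)\,Q^2(Q/q)^{d/2}\le\pl(Q)\,Q^{2+d/2-d/s_D},
\]
where $W'\le\pl(Q)Q^{4+2w_D/s_D}$. These are the exponents in \eqref{eq:exponents}.
\end{proof}

\begin{corollary}[Approximation of H\"older functions]\label{cor:holder}
Let $D\ge2$ and $f\in\mathcal B^\alpha$. If $0<\alpha<s_D$ and $0<\eta\le1$, there is a function $u$ with
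\[
\|f-u\|_\infty\le\eta,\qquad\|u\|_{W,D}\le\pl(1/\eta)\,\eta^{1-s_D/\alpha}\quad\text{for }W\ge\pl(1/\eta)\,\eta^{-w_D/\alpha}.
\]
For $D=2$, one can take $W=1$. If $\alpha>s_D$, then $f\in C\,\overline{\cR_D}$.
\end{corollary}

\begin{proof}
Extend $f$ to a periodic function with $C^\alpha$ norm at most $C$. Jackson's theorem \cite{timan} gives $u_j\in\cT_{2^j}$ with $\|f-u_j\|_\T\le C2^{-j\alpha}$ for $j\ge0$. Put $u_{-1}=0$. By Proposition~\ref{prop:trig},
\[
\|u_J\|_{W,D}\le\sum_{j=0}^J\|u_j-u_{j-1}\|_{W,D}\le\sum_{j=0}^J\pl(2^j)\,2^{j(s_D-\alpha)}
\]
for $W\ge\pl(2^J)2^{Jw_D}$. If $\alpha<s_D$, take $u=u_J$ for the least $J\ge0$ with $C2^{-J\alpha}\le\eta$. If $\alpha>s_D$, the sums are bounded, and we let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose a $1$-Lipschitz $f$ with $f(0)=0$ and $\int f\,d(\mu-\nu)\ge\epsilon$. Then $f\in C\mathcal B^1$. At the stated width, Corollary~\ref{cor:holder} gives $u$ with $\|f-u\|_\infty\le\epsilon/4$ and $\|u\|_{W,D}\le\pl(1/\epsilon)\epsilon^{1-s_D}$. By \eqref{eq:dual},
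\[
\frac\epsilon2\le\int u\,d(\mu-\nu)\le\pl(1/\epsilon)\,\epsilon^{1-s_D}\,\dd_{\cR(W,D)}(\mu,\nu).
\]
The GroupSort case follows from \eqref{eq:inclusion}.
\end{proof}

\subsection{Fooling discriminators of unlimited width}

A \emph{stencil} is a signed measure $\lambda=\sum_ib_i\delta_{x_i}$ on at most $d+2$ distinct points, such that $\sum_i|b_i|=1$ and $\lambda(\ell)=0$ for every affine function $\ell$. Here $\lambda(f)=\int f\,d\lambda$. Any $d+2$ points carry a stencil, since they are affinely dependent. If $f$ is $1$-Lipschitz, then $|\lambda(f)|$ is at most the diameter of the support.

\begin{definition}\label{def:balanced}
Let $s>0$ and $B\ge1$. A class $\cH$ is \emph{$(s,B)$-balanced} if every set of $K\ge2(d+2)$ points in $\Omega$ carries $T\ge K/(2(d+2))$ stencils $\lambda_1,\dots,\lambda_T$, with disjoint supports, such that
\begin{equation}\label{eq:balanced}
\E\sup_{f\in\cH}\Bigl|\sum_{t=1}^T\xi_t\lambda_t(f)\Bigr|\le B\,\pl(K)\,K^{1-s/d}
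\end{equation}
for all independent, mean-zero random variables $\xi_1,\dots,\xi_T$ with values in $[-1,1]$.
\end{definition}

The left side of \eqref{eq:balanced} does not change when we add constants or take absolutely convex combinations. This property therefore passes through \eqref{eq:recursion} without loss. We show that small entropy implies balance, and that balance implies small entropy. The first step finds one good stencil.

\begin{lemma}[A stencil with small average response]\label{lem:one}
Let $S\subset\Omega$ have $K\ge d+2$ points, and let $P$ be a finitely supported distribution on $\cF_D$. Then $S$ carries a stencil $\lambda$ whose support has diameter at most $CK^{-1/d}$ and for which
\[
\E_{f\sim P}|\lambda(f)|\le CK^{-2/d}.
\]
\end{lemma}

\begin{proof}
Write $f=u_f-v_f$ as in Lemma~\ref{lem:basic}(a). Fix subgradients $\nabla u_f(x)$ and $\nabla v_f(x)$ at each $x\in S$, and put
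\[
G(x)=\E_{f\sim P}[\nabla u_f(x)+\nabla v_f(x)].
\]
The points $x+G(x)$ lie in a cube of side $C$. Divide it into $\lfloor(K/(d+2))^{1/d}\rfloor^d$ equal subcubes. One of them contains $x_i+G(x_i)$ for $d+2$ distinct points $x_0,\dots,x_{d+1}\in S$. Expanding the squared distance between two of these images gives
\begin{equation}\label{eq:minty}
|x_i-x_0|^2+2\langle G(x_i)-G(x_0),x_i-x_0\rangle\le CK^{-2/d}.
\end{equation}
Both terms on the left are nonnegative, by convexity. This gives the bound on the diameter.

For a convex function $u$,
\[
0\le u(x_i)-u(x_0)-\langle\nabla u(x_0),x_i-x_0\rangle\le\langle\nabla u(x_i)-\nabla u(x_0),x_i-x_0\rangle .
\]
Apply this to $u_f$ and $v_f$, and let $\ell_f(x)=f(x_0)+\langle\nabla u_f(x_0)-\nabla v_f(x_0),x-x_0\rangle$. By \eqref{eq:minty},
\[
\E_{f\sim P}|f(x_i)-\ell_f(x_i)|\le\langle G(x_i)-G(x_0),x_i-x_0\rangle\le CK^{-2/d}.
\]
Any stencil on $x_0,\dots,x_{d+1}$ satisfies $\lambda(f)=\lambda(f-\ell_f)$, so it has the required property.
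\end{proof}

\begin{lemma}[From entropy to balance]\label{lem:many}
Let $B\ge1$ and $0\le p\le2\wedge(d/2)$. Suppose that $\cA\subset\cF_D$ satisfies $H(a,\cA)\le B\,\pl(1/a)\,a^{-p}$ for $0<a\le1$. Then $\cA$ is $(\Phi(p),B)$-balanced, where
\[
\Phi(p)=\frac d2+\min\Bigl\{2-p,\frac{3-p}2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix a set of $K\ge2(d+2)$ points, and put
\[
h=K^{-1/d},\qquad T=\Bigl\lceil\frac K{2(d+2)}\Bigr\rceil,\qquad J=\lceil\log_2K\rceil,\qquad a_j=2^{-j}h\quad(0\le j\le J).
\]
Choose $a_j$-nets $\cN_j\subset\cA^0$ with $1+\log|\cN_j|\le H_j:=B\,\pl(K)\,a_j^{-p}$, using the same factor $\pl(K)$ for all $j$. We say that a stencil $\lambda$ \emph{detects} $g\in\cN_j$ at level $j$ if $|\lambda(g)|>a_j$.

\emph{Step 1: choosing the stencils.} We choose them one at a time. Before each choice, give $g\in\cN_j$ the weight $2^{N_j(g)}$, where $N_j(g)$ counts the earlier stencils that detect $g$ at level $j$. Let $P_j$ be the distribution on $\cN_j$ proportional to these weights. At least $K/2$ points are still unused. Apply Lemma~\ref{lem:one} to them, with $P=(J+1)^{-1}\sum_jP_j$. The new stencil $\lambda$ has diameter at most $Ch$, and Markov's inequality gives
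\[
P_j\{g:|\lambda(g)|>a_j\}\le CJh^2/a_j\qquad\text{for every }j .
\]
Thus each choice multiplies the total weight of $\cN_j$ by at most $1+CJh^2/a_j$. After $T$ choices, each single weight is at most $|\cN_j|\exp(CTJh^2/a_j)$. Hence the number of stencils that detect any one $g\in\cN_j$ at level $j$ is at most
\[
M_j:=K\wedge C\bigl(H_j+KJh^2/a_j\bigr).
\]
Both $H_j$ and $M_j$ are nondecreasing in $j$.

\emph{Step 2: chaining.} For $f\in\cA$, let $y(f)=(\lambda_t(f))_{t\le T}$. Choose $g_j\in\cN_j$ within $a_j$ of $f-f(0)$. Let $y_j$ be the vector $(\lambda_t(g_j))_{t\le T}$ with all entries of absolute value at most $a_j$ replaced by zero. Then $y_j$ has at most $M_j$ nonzero entries, and it differs from $y(f)$ by at most $2a_j$ in each entry.

Put $y_{-1}=0$. The entries of $y_j-y_{j-1}$ are bounded by $Ca_j$; for $j=0$ this follows from the bound on the diameters. So $|y_j-y_{j-1}|\le Ca_j\sqrt{M_j}$. As $f$ varies, this increment takes at most $e^{2H_j}$ values. For a finite set $Y\subset\R^T$, Hoeffding's lemma gives
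\[
\E\max_{y\in Y}|\langle\xi,y\rangle|\le\sqrt{2\log(2|Y|)}\,\max_{y\in Y}|y| .
\]
Summing over the increments, we obtain
\begin{equation}\label{eq:chain}
\E\sup_{f\in\cA}|\langle\xi,y(f)\rangle|\le2Ta_J+C\sum_{j=0}^Ja_j\sqrt{H_jM_j}.
\end{equation}

\emph{Step 3: summing the levels.} If $a_j\le h^2$, we use $M_j\le K$ and $p\le2$ to get
\[
a_j\sqrt{H_jM_j}\le B\,\pl(K)\sqrt K\,a_j^{1-p/2}\le B\,\pl(K)\sqrt K\,h^{2-p}.
\]
Suppose instead that $h^2\le a_j\le h$. Then $a_j^{1-p}\le1\vee h^{2-2p}\le h^{2-d}=Kh^2$, because $p\le d/2$. Therefore $M_j\le B\,\pl(K)Kh^2/a_j$, and
\[
a_j\sqrt{H_jM_j}\le B\,\pl(K)\sqrt K\,h\,a_j^{(1-p)/2}\le B\,\pl(K)\sqrt K\,\bigl(h^{2-p}\vee h^{(3-p)/2}\bigr).
\]
In both cases the term is at most $B\,\pl(K)K^{1-\Phi(p)/d}$. Finally, $2Ta_J\le2\le2K^{1-\Phi(p)/d}$, since $\Phi(p)\le d$. Substituting in \eqref{eq:chain} gives \eqref{eq:balanced}.
\end{proof}

For the converse, recall that $\cH$ \emph{$\epsilon$-shatters} a set $S$ if there are levels $(b_x)_{x\in S}$ with the following property: for each $e\in\{\pm1\}^S$, some $f_e\in\cH$ satisfies $e_x(f_e(x)-b_x)\ge\epsilon$ for all $x\in S$. We use the following bound of Alon et al.\ \cite{abch}; see also \cite[Theorem 12.8]{ab}. Consider a class of $[-b,b]$-valued functions on $M$ points, and let $0<\epsilon\le b$. If no set of more than $V$ points is $(\epsilon/4)$-shattered, then the class has an $\epsilon$-cover in the maximum norm whose log-cardinality is at most
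\begin{equation}\label{eq:abch}
C(1+V)\log^2(2eMb/\epsilon).
\end{equation}

\begin{lemma}[From balance to entropy]\label{lem:entropy}
If $\cF_D$ is $(s_D,1)$-balanced, then $H(\epsilon,\cF_D)\le\pl(1/\epsilon)\,\epsilon^{-d/s_D}$ for $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
Suppose that $\cF_D$ $\epsilon$-shatters a set $S$ of $K\ge2(d+2)$ points. For every sign pattern $e$, the function $g_e=(f_e-f_{-e})/2$ belongs to $\cF_D$ and satisfies $e_xg_e(x)\ge\epsilon$ on $S$. Take the stencils of Definition~\ref{def:balanced}, and let the $\xi_t$ be independent uniform signs. The measure $\sum_t\xi_t\lambda_t$ has total variation $T$. Choosing $e$ to match its signs gives $\sum_t\xi_t\lambda_t(g_e)\ge\epsilon T$. By \eqref{eq:balanced}, $\epsilon\le\pl(K)K^{-s_D/d}$, and hence $K\le\pl(1/\epsilon)\epsilon^{-d/s_D}$.

Now apply \eqref{eq:abch} to $\cF_D^0$ on an $\epsilon$-net of $\Omega$, with $M\le C\epsilon^{-d}$ and $b=\sqrt d$. The functions are $1$-Lipschitz, so a cover on this net yields a $C\epsilon$-net of $\cF_D^0$ on $\Omega$. Rescaling $\epsilon$ completes the proof.
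\end{proof}

\begin{proposition}[Induction on the depth]\label{prop:induction}
For every $D\ge2$, the class $\cF_D$ is $(s_D,1)$-balanced, and $H(\epsilon,\cF_D)\le\pl(1/\epsilon)\,\epsilon^{-d/s_D}$ for $0<\epsilon\le1$.
\end{proposition}

\begin{proof}
Put $p_1=0$ and $p_D=d/s_D$ for $D\ge2$. By \eqref{eq:range}, $1\le p_D<2\wedge(d/2)$ for $D\ge2$. Hence $\Phi(p_D)=s_{D+1}$ for all $D\ge1$.

The bound $H(a,\cF_D)\le\pl(1/a)a^{-p_D}$ holds for $D=1$, since $\cF_1^0$ is a bounded set of linear functions. Suppose that it holds at depth $D$. By Lemma~\ref{lem:basic}(b), it also holds for $\cA_D$. Lemma~\ref{lem:many}, applied to $\cA_D\subset\cF_{D+1}$, shows that $\cA_D$ is $(s_{D+1},1)$-balanced. By \eqref{eq:recursion}, so is $\cF_{D+1}$. Lemma~\ref{lem:entropy} then gives the entropy bound at depth $D+1$.
\end{proof}

\begin{lemma}[From balance to distributions with few atoms]\label{lem:reduce}
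Let $\cH$ be an $(s,B)$-balanced class of $1$-Lipschitz functions, with $1\le s\le d$. For every distribution $\nu$ on $\Omega$ and all integers $1\le N\le m$, there is a distribution $\mu$ on $\Omega$ with at most $N$ atoms, whose masses are multiples of $1/m$, such that
\[
\dd_\cH(\mu,\nu)\le B\,\pl(N)\,N^{-s/d}.
\]
\end{lemma}

\begin{proof}
If $N<4(d+2)$, a point mass suffices. Otherwise, start from any finitely supported $\mu$ with $\Wass(\mu,\nu)\le N^{-s/d}$.

\emph{Removing atoms.} Suppose that $\mu$ has $K>N$ atoms. At least $K/2$ of them have mass at most $2/K$. Take the stencils of Definition~\ref{def:balanced} on these light atoms. For each stencil $\lambda_t$, the numbers $z$ with $\mu+z\lambda_t\ge0$ form an interval $[z_t^-,z_t^+]$ with $z_t^-<0<z_t^+$. The negative part of $z\lambda_t$ has mass $|z|/2$, so $|z_t^\pm|\le4(d+2)/K$.

Choose $z_t\in\{z_t^-,z_t^+\}$ independently, with mean zero. Since the supports are disjoint, $\mu'=\mu+\sum_tz_t\lambda_t$ is a probability distribution. It has lost at least one atom per stencil, so it has at most $(1-1/(4(d+2)))K$ atoms. By \eqref{eq:balanced}, some outcome satisfies
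\[
\dd_\cH(\mu',\mu)\le B\,\pl(K)\,K^{-s/d}.
\]
Repeat until at most $N$ atoms remain. The successive values of $K$ decrease at least geometrically and all exceed $N$. The errors therefore sum to at most $B\,\pl(N)N^{-s/d}$.

\emph{Rounding the masses.} Call an atom fractional if its mass is not a multiple of $1/m$. While there are $K\ge2(d+2)$ fractional atoms, apply the same step to them. This time, keep each mass between its two neighboring multiples of $1/m$. Then $|z_t^\pm|\le2(d+2)/m$, and each stencil makes at least one more mass a multiple of $1/m$. Since $K\le N\le m$ and $s\le d$, a step costs at most
\[
B\,\pl(K)\,K^{1-s/d}/m\le B\,\pl(N)\,N^{-s/d}.
\]
There are at most $C\log N$ such steps. Fewer than $2(d+2)$ fractional atoms then remain, and their total mass is a multiple of $1/m$. Round their masses up or down while preserving this total. This costs at most $C/m\le CN^{-s/d}$.
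\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Part (b) follows from Proposition~\ref{prop:induction} and Lemma~\ref{lem:reduce}. The upper bound in (c) follows from (a) and \eqref{eq:invert}. For the lower bound, choose an integer
\begin{equation}\label{eq:Ntau}
N_\tau\le\pl(1/\tau)\,\tau^{-d/s_D}
\end{equation}
for which the bound in (b) is at most $\tau$. By \eqref{eq:atoms}, the resulting $\mu$ satisfies $\Wass(\mu,\nu)\ge c(\rho N_\tau)^{-1/d}$.
\end{proof}

\begin{remark}[Depth helps only together with width]
The proof of Lemma~\ref{lem:basic}(b), combined with a net for the last row of weights, gives
\[
H(Ca,\cF(W,D+1))\le CW\bigl(H(a,\cF(W,D))+\log(e/a)\bigr).
\]
Hence $H(a,\cF(W,D))\le CW^{D-1}\log(e/a)$. Lemmas~\ref{lem:many} and~\ref{lem:reduce}, with $p=0$, give a distribution with at most $N$ atoms and loss at most $W^{D-1}\pl(N)N^{-s_2/d}$. At bounded width, the exponent thus stays equal to $s_2$ at every fixed depth. It also follows that, for $D\ge3$, Theorem~\ref{thm:main}(a) needs a width that grows like some power of $1/\epsilon$. We do not claim that $w_D$ is the least such power.
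\end{remark}

\begin{remark}[Grouping size]
At fixed depth, a fixed grouping size affects Theorem~\ref{thm:main} only through constants and logarithms. The same is true of the choice between GroupSort and ReLU, although only GroupSort NNs become dense among $1$-Lipschitz functions as the depth grows \cite{anil}.
\end{remark}

\subsection{Metric entropy and the depth hierarchy}

The two inductions also determine the size of the network classes. Below, $\Lambda\cF_D$ and $\Lambda\cR_D$ are the networks of depth $D$ and unlimited width for which the product of the layer norms is at most $\Lambda$.

\begin{theorem}[Entropy, approximation and separation at every depth]\label{thm:entropy}
Let $d\ge3$ and $D\ge2$, and let $\cH_D$ denote either $\cF_D$ or $\cR_D$.
\begin{enumerate}
\item[(a)] As $\epsilon\to0$, we have $H(\epsilon,\cH_D)=\widetilde\Theta(\epsilon^{-d/s_D})$.
\item[(b)] For $0<\alpha<s_D$, as $\Lambda\to\infty$,
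\[
\sup_{f\in\mathcal B^\alpha}\ \inf_{g\in\Lambda\cH_D}\|f-g\|_\infty=\widetilde\Theta\bigl(\Lambda^{-\alpha/(s_D-\alpha)}\bigr).
\]
\item[(c)] For every sufficiently small $\epsilon$, there is $f\in\cR_{D+1}$ such that approximating $f$ uniformly to within $\epsilon$ by a member of $\Lambda\cF_D$ requires
\[
\Lambda\ge\epsilon^{-(s_D-s_{D+1})/s_{D+1}}/\pl(1/\epsilon).
\]
\item[(d)] The space $\mathcal X_D=\bigcup_{\Lambda>0}\Lambda\overline{\cH_D}$ contains $C^\alpha(\Omega)$ if $\alpha>s_D$, and does not if $\alpha<s_D$. In particular, $\mathcal X_2\subsetneq\mathcal X_3\subsetneq\mathcal X_4\subsetneq\cdots$.
\end{enumerate}
\end{theorem}

\begin{proof}
If every member of a class $\mathcal K$ lies within $\eta$ of a member of $\Lambda\cH_D$, the triangle inequality gives
\begin{equation}\label{eq:transfer}
H(6\eta,\mathcal K)\le H(\eta/\Lambda,\cH_D).
\end{equation}

(a) The upper bound follows from Proposition~\ref{prop:induction} and $\cR_D\subset\cF_D$. By Corollary~\ref{cor:holder} and the convexity of $\cR_D$, we can apply \eqref{eq:transfer} with $\mathcal K=\mathcal B^1$ and $\Lambda=\pl(1/\eta)\eta^{1-s_D}$. This gives $H(\eta^{s_D}/\pl(1/\eta),\cH_D)\ge c\eta^{-d}$, which is the lower bound.

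(b) The upper bound follows from Corollary~\ref{cor:holder}. If the supremum is less than a small number $\eta$, then \eqref{eq:transfer} and (a) give
\[
c\eta^{-d/\alpha}\le\pl(\Lambda/\eta)\,(\Lambda/\eta)^{d/s_D}.
\]
This fails for $\eta=\Lambda^{-\alpha/(s_D-\alpha)}/\pl(\Lambda)$ with a large enough logarithmic factor.

(c) If every member of $\cR_{D+1}$ lies within $\epsilon$ of a member of $\Lambda\cF_D$, where $\Lambda\ge1$, then \eqref{eq:transfer} and (a) give
\[
\epsilon^{-d/s_{D+1}}\le\pl(\Lambda/\epsilon)\,(\Lambda/\epsilon)^{d/s_D}.
\]
This fails for $\Lambda=\epsilon^{1-s_D/s_{D+1}}/\pl(1/\epsilon)$ with a large enough logarithmic factor. Some $f\in\cR_{D+1}$ therefore has no approximant at this budget or at any smaller one.

(d) The inclusion is in Corollary~\ref{cor:holder}. Conversely, suppose that $C^\alpha(\Omega)\subset\mathcal X_D$. The sets $C^\alpha(\Omega)\cap\Lambda\overline{\cH_D}$, $\Lambda\in\mathbb N$, are closed, convex and symmetric in $C^\alpha(\Omega)$. By Baire's theorem, one of them contains $\mathcal B^\alpha$. For $\alpha<s_D$, this contradicts (b). Strictness follows by taking $s_{D+1}<\alpha<s_D$.
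\end{proof}

\section{Generalization analysis for Wasserstein GANs}\label{sec:gan}

We now take $\cF=\cF(W_f,D_f)$ in \eqref{eq:minimizer}, with $W_f\ge k$ and $D_f\ge2$. Write $s=s_{D_f}$ and $w=w_{D_f}$, and assume that $W_g\ge7d+1$ and $D_g\ge3$. Our setting differs from that of \cite{gao} in three ways: the distributions are supported on $\Omega$, the generators have no Lipschitz constraint, and training may stop at tolerance $\tau$.

\begin{theorem}[Generalization error bound at fixed discriminator depth]\label{thm:gan}
Let $\nu$ be any distribution on $\Omega$, let $0\le\tau\le1$, and let $\hat\theta$ be a measurable $\tau$-minimizer. Then
\begin{align*}
\E\,\Wass(\mu_{\hat\theta},\nu)\le{}&\pl(m)\Bigl((W_g^2D_g)^{-1/d}+m^{-1/d}+\frac{W_gD_g}{\sqrt m}\Bigr)+Cn^{-1/d}\\
&+\pl(1/\tau)\,\tau^{1/s}+\pl(W_f)\,W_f^{-1/w}.
\end{align*}
The term in $\tau$ is absent if $\tau=0$, and the term in $W_f$ is absent if $D_f=2$.
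\end{theorem}

\begin{theorem}[The dependence on the tolerance is sharp]\label{thm:ganlower}
Let $\nu$ have a density bounded by $\rho$, and let $0<\tau\le1$. Suppose that $m\wedge(W_g^2D_g)\ge\pl(1/\tau)\,\tau^{-d/s}$. Then, for every $n$ and $W_f$, almost surely there is a $\tau$-minimizer $\hat\theta$ with
\[
\Wass(\mu_{\hat\theta},\nu)\ge\rho^{-1/d}\,\tau^{1/s}/\pl(1/\tau).
\]
\end{theorem}

Both proofs realize the distributions of Theorem~\ref{thm:main}(b) by generators. We use a result of Yang, Li and Wang \cite[Lemma 3.1]{ylw}. Let $W\ge7d+1$ and $L\ge2$. Consider a continuous piecewise linear map $\R\to\R^d$ that is constant on its two unbounded pieces and has at most
\[
2+(W-d-1)\Bigl\lfloor\frac{W-d-1}{6d}\Bigr\rfloor\Bigl\lfloor\frac L2\Bigr\rfloor
\]
breakpoints. Every such map is a ReLU NN of width at most $W$ with at most $L$ hidden layers.

\begin{lemma}[Realizing atoms by a generator]\label{lem:generator}
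There is an integer $N_g\ge cW_g^2D_g$ for which the following holds almost surely. Let $\mu$ be a distribution on $\Omega$ with at most $N_g$ atoms, whose masses are multiples of $1/m$. Then some $g_\theta\in\cG$ satisfies $\hat\mu_\theta^m=\mu$, and $\mu_\theta$ gives mass at least $3/4$ to the atoms of $\mu$.
\end{lemma}

\begin{proof}
Write $\mu=\sum_{i\le N}(m_i/m)\delta_{x_i}$. The first coordinates of $Z_1,\dots,Z_m$ are almost surely distinct. Sort them into consecutive blocks of sizes $m_1,\dots,m_N$. In each gap between blocks, choose a short interval, so that the first coordinate of $Z\sim\pi$ falls in their union with probability at most $1/4$. Let $\varphi:\R\to\Omega$ interpolate linearly from $x_i$ to $x_{i+1}$ on the $i$th interval and be locally constant elsewhere. It has at most $2(N-1)$ breakpoints. By the cited result, $g_\theta(z)=\varphi(z_1)$ belongs to $\cG$ whenever $N\le N_g:=\lceil cW_g^2D_g\rceil$.
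\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gan}]
We have $\Wass(\mu_{\hat\theta},\nu)\le I_1+I_2+I_3$, where
\[
I_1=\sup_{g_\theta\in\cG}\Wass(\mu_\theta,\hat\mu^m_\theta),\qquad I_2=\Wass(\hat\mu^m_{\hat\theta},\hat\nu^n),\qquad I_3=\Wass(\hat\nu^n,\nu).
\]
The bound $\E I_3\le Cn^{-1/d}$ is standard for $d\ge3$ \cite{fg}.

For $I_1$, we may assume $W_gD_g\le\sqrt m$, since the theorem is otherwise trivial. Each coordinate of $\cG$ has pseudo-dimension $V\le CW_g^2D_g^2\log(W_gD_g)$ \cite{bhlm}. Consider the functions $f\circ g_\theta$, where $f$ is $1$-Lipschitz and $f(0)=0$. On any $m$ points, they have an $a$-cover in the maximum norm of log-cardinality at most $Ca^{-d}+CV\log(Cm/a)$; see \cite{kt} and \cite[Theorem 12.2]{ab}. Symmetrization and Dudley's entropy integral, truncated at $m^{-1/d}$, give
\[
\E I_1\le Cm^{-1/d}+\frac C{\sqrt m}\int_{m^{-1/d}}^{\sqrt d}\bigl(a^{-d/2}+\sqrt{V\log(Cm/a)}\bigr)\,da\le Cm^{-1/d}+\pl(m)\frac{W_gD_g}{\sqrt m}.
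\]

For $I_2$, put $N=m\wedge N_g$. Apply Theorem~\ref{thm:main}(b) to $\hat\nu^n$, and realize the resulting distribution by Lemma~\ref{lem:generator}. By \eqref{eq:minimizer}, almost surely
\[
\dd_\cF(\hat\mu^m_{\hat\theta},\hat\nu^n)\le\pl(N)N^{-s/d}+\tau .
\]
If $I_2>0$, apply Theorem~\ref{thm:main}(a) to the two empirical distributions, with $\epsilon=I_2$. Either the width condition fails, which requires $D_f\ge3$ and means $I_2^{\,w}\le\pl(1/I_2)/W_f$, or
\[
I_2^{\,s}\le\pl(1/I_2)\bigl(\pl(N)N^{-s/d}\vee\tau\bigr).
\]
By \eqref{eq:invert},
\[
I_2\le\pl(N)N^{-1/d}+\pl(1/\tau)\,\tau^{1/s}+\pl(W_f)\,W_f^{-1/w}.
\]
Adding the three bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ganlower}]
Let $N_\tau$ be as in \eqref{eq:Ntau}. The hypothesis ensures that $N_\tau\le m\wedge N_g$. Apply Theorem~\ref{thm:main}(b) to $\hat\nu^n$ with $N=N_\tau$, and realize the result by Lemma~\ref{lem:generator}. This generator has empirical loss at most $\tau$ against $\cF_{D_f}\supset\cF$, so it is a $\tau$-minimizer. It gives mass at least $3/4$ to at most $N_\tau$ points. Now \eqref{eq:atoms} applies.
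\end{proof}

\begin{remark}[What an additional layer provides]
The generator term $(W_g^2D_g)^{-1/d}$ in Theorem~\ref{thm:gan} is the one obtained in \cite{gao} for a discriminator containing all $1$-Lipschitz functions. It survives at fixed depth because the exponents in Theorem~\ref{thm:main}(a) and (b) agree: a shallower discriminator certifies less, but the generator can make its loss correspondingly smaller. Depth instead determines how accurately the WGAN must be trained. With large enough widths and sample sizes, all $\tau$-minimizers have error of order $\epsilon$ precisely when $\tau\lesssim\epsilon^{s_{D_f}}$, up to logarithms, for a target with bounded density.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $d\ge3$, the sequence $s_2=(d+3)/2$, $s_{D+1}=d/2+2-d/s_D$ describes wide norm-constrained GroupSort and ReLU NNs at every fixed depth. Up to logarithms, it gives the Wasserstein distance certified by a small loss, the number of atoms that fool the discriminator, the metric entropy, and the approximation rate under a norm budget. Each added layer strictly improves the exponent, and the sequence converges to $2\vee(d/2)$.

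Several questions remain open. For $d=2$ our construction still applies, but $d/s_D<1$ and the bound of Lemma~\ref{lem:many} no longer matches it for $D\ge3$. We have not determined the sharp comparison at intermediate widths, the logarithmic factors, or the dependence of the constants on $d$ and $D$. In Theorem~\ref{thm:gan}, we do not claim that the terms in $W_g$, $D_g$, $m$ and $W_f$ are optimal. Finally, the experiments in \cite{gao} use orthonormal weights, and it would be useful to know the corresponding exponents for that constraint.

\begin{thebibliography}{99}\small

\bibitem{abch} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler, \emph{Scale-sensitive dimensions, uniform convergence, and learnability}, J. ACM, 44 (1997), pp.~615--631.

\bibitem{anil} C.~Anil, J.~Lucas, and R.~Grosse, \emph{Sorting out Lipschitz function approximation}, in ICML, 2019, pp.~291--301.

\bibitem{ab} M.~Anthony and P.~L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.

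\bibitem{arjovsky} M.~Arjovsky, S.~Chintala, and L.~Bottou, \emph{Wasserstein generative adversarial networks}, in ICML, 2017, pp.~214--223.

\bibitem{arora} S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang, \emph{Generalization and equilibrium in generative adversarial nets (GANs)}, in ICML, 2017, pp.~224--232.

\bibitem{bach} F.~Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res., 18 (2017).

\bibitem{bai} Y.~Bai, T.~Ma, and A.~Risteski, \emph{Approximability of discriminators implies diversity in GANs}, in ICLR, 2019.

\bibitem{bartlett98} P.~L. Bartlett, \emph{The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network}, IEEE Trans. Inform. Theory, 44 (1998), pp.~525--536.

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res., 20 (2019).

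\bibitem{biau} G.~Biau, M.~Sangnier, and U.~Tanielian, \emph{Some theoretical insights into Wasserstein GANs}, J. Mach. Learn. Res., 22 (2021).

\bibitem{bronshtein} E.~M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J., 17 (1976), pp.~393--398.

\bibitem{ckp} B.~Carl, I.~Kyrezi, and A.~Pajor, \emph{Metric entropy of convex hulls in Banach spaces}, J. London Math. Soc., 60 (1999), pp.~871--896.

\bibitem{cw} B.~Chazelle and E.~Welzl, \emph{Quasi-optimal range searching in spaces of finite VC-dimension}, Discrete Comput. Geom., 4 (1989), pp.~467--489.

\bibitem{dudley} R.~M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory, 10 (1974), pp.~227--236.

\bibitem{ew} W.~E and S.~Wojtowytsch, \emph{On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics}, CSIAM Trans. Appl. Math., 1 (2020), pp.~387--440.

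\bibitem{fg} N.~Fournier and A.~Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields, 162 (2015), pp.~707--738.

\bibitem{gao} Y.~Gao, M.~K. Ng, and M.~Zhou, \emph{Approximating probability distributions by using Wasserstein generative adversarial networks}, SIAM J. Math. Data Sci., 5 (2023); arXiv:2103.10060.

\bibitem{gonzalez} A.~Gonz\'alez-Sanz, L.~Kunkel, and S.~Langer, \emph{Approximation and estimation with Lipschitz-constrained GroupSort2 networks}, arXiv:2611.39763, 2026.

\bibitem{goodfellow} I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio, \emph{Generative adversarial nets}, in NeurIPS, 2014.

\bibitem{huang} J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang, and Y.~Yang, \emph{An error analysis of generative adversarial networks for learning distributions}, J. Mach. Learn. Res., 23 (2022).

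\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{jiao} Y.~Jiao, Y.~Wang, and Y.~Yang, \emph{Approximation bounds for norm constrained neural networks with applications to regression and GANs}, Appl. Comput. Harmon. Anal., 65 (2023), pp.~249--278.

\bibitem{kt} A.~N. Kolmogorov and V.~M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk, 14 (1959), pp.~3--86.

\bibitem{msx} T.~Mao, J.~W. Siegel, and J.~Xu, \emph{Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform}, arXiv:2408.10996, 2024.

\bibitem{matousek} J.~Matou\v{s}ek, \emph{Improved upper bounds for approximation by zonotopes}, Acta Math., 177 (1996), pp.~55--73.

\bibitem{minty} G.~J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp.~341--346.

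\bibitem{ongie} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro, \emph{A function space view of bounded norm infinite width ReLU nets: the multivariate case}, in ICLR, 2020.

\bibitem{park} Y.~Park, K.~Kim, I.~Kong, and Y.~Kim, \emph{ReLU integral probability metric and its applications}, arXiv:2504.18897, 2025.

\bibitem{parkinson} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro, \emph{Depth separation in norm-bounded infinite-width neural networks}, in COLT, 2024.

\bibitem{siegel} J.~W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285, 2023.

\bibitem{siegelxu} J.~W. Siegel and J.~Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math., 24 (2024), pp.~481--537.

\bibitem{stephanovitch} A.~St\'ephanovitch, E.~Aamari, and C.~Levrard, \emph{Wasserstein GANs are minimax optimal distribution estimators}, arXiv:2311.18613, 2023.

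\bibitem{tanielian} U.~Tanielian, M.~Sangnier, and G.~Biau, \emph{Approximating Lipschitz continuous functions with GroupSort neural networks}, in AISTATS, 2021; arXiv:2006.05254.

\bibitem{timan} A.~F. Timan, \emph{Theory of Approximation of Functions of a Real Variable}, Pergamon Press, 1963.

\bibitem{ylw} Y.~Yang, Z.~Li, and Y.~Wang, \emph{On the capacity of deep generative networks for approximating distributions}, Neural Networks, 145 (2022), pp.~144--154.

\bibitem{yangzhou} Y.~Yang and D.-X. Zhou, \emph{Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression}, Constr. Approx., 2024.

\bibitem{zhang} P.~Zhang, Q.~Liu, D.~Zhou, T.~Xu, and X.~He, \emph{On the discrimination-generalization tradeoff in GANs}, in ICLR, 2018.

\end{thebibliography}

\end{document}
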